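# The limits of uncertainty growth of learning in games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheung, Piliouras and Tao showed that Multiplicative Weights Update (MWU) increases the differential entropy of a random initial condition in zero-sum games and in certain one-population games. If the initial support is bounded, the entropy after $T$ rounds is at most $d\log T+O(1)$, where $d$ is the total number of actions. We ask how far the coefficient $d$ can be lowered.

For $n\times n$ zero-sum games with $n\ge144$ and any fixed step-size in $(0,1)$, the best coefficient that is valid uniformly over games and over initial distributions in a unit cube lies between $2n-10\sqrt n$ and $2n-3$. Thus $d=2n$ is asymptotically optimal. The game and the distribution in our lower bound depend on $T$.

For one-population games with $n\ge3$ actions that favor intra-species play, we determine the optimal coefficient for a fixed game, a fixed distribution with bounded support, and sufficiently small step-sizes. It is $n-2$, and a cyclic Rock-Paper-Scissors game approaches it as the step-size tends to zero.

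## 1 INTRODUCTION

An analyst who watches agents learn in a game rarely knows their initial beliefs. Cheung, Piliouras & Tao (2022), henceforth CPT, model this by a distribution over initial cumulative payoffs and track its differential entropy (DE). For MWU in non-trivial zero-sum games, they prove that the DE grows linearly while enough probability stays away from the boundary. Their Lemma 4.4 caps this growth: in an $n\times m$ game with initial support in $[-b,b]^{n+m}$, the DE at time $T$ is at most $(n+m)\log(\epsilon T+b)+O(1)$. Their "grand escape" theorem comes from comparing the two bounds.

The cap uses only the fact that cumulative payoffs move at bounded speed, and there are reasons to expect it to be loose. Independent random payoffs, which CPT use as a benchmark, give only half of its coefficient. In zero-sum games the continuous-time limit of MWU preserves volume, so all entropy comes from discretization. For gradient descent in $2\times2$ zero-sum games, discretization spreads the cumulative payoffs only at rate $\sqrt T$ (Bailey & Piliouras, 2019a). To come close to the cap, MWU would have to spread a unit cube at almost linear speed in almost all directions at once.

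**Our Contributions.** We show that it can. For $n\ge144$ and every large $T$, we construct an $n\times n$ zero-sum game and an initial distribution in a unit cube around its equilibrium for which the DE at time $T$ is at least $(2n-10\sqrt n)\log T-O(1)$ (Theorem 4.2). For large $n$, this is nearly twice what independent random payoffs produce. We also lower the cap to $(2n-3)\log T+O(1)$ (Theorem 4.1).

The proof runs MWU backward. The reversed dynamics loses energy, but only when the players change their strategies. We use $O(\sqrt n)$ actions to build a chain of oscillators, each of which excites a faster one, so that strategies change frequently. This one chain drains the energy of all the remaining actions, from every point of a very large box.

Our zero-sum game and distribution are chosen after $T$. This is the setting in which a uniform bound such as Lemma 4.4 is tested, but it does not determine the best coefficient for a fixed zero-sum game and distribution. For the one-population games of CPT's Theorem 4.8 with sufficiently small step-sizes, we do settle the fixed version: the optimal coefficient is $n-2$ (Theorem 4.5).

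**Further Related Work.** Cheung & Piliouras (2019) introduced volume analysis for MWU. They proved exponential expansion in the interior and the general volume bound $O(T^{n+m})$. Theorem 4.2 shows that this exponent is also asymptotically optimal, uniformly over square zero-sum games. Feng et al. (2024) showed that alternating MWU preserves DE, and studied covariances instead.

The closest constructions are the slow examples for fictitious play by Daskalakis & Pan (2014), Wang (2025) and Abernethy et al. (2026). The idea of nesting time scales to make cumulative payoffs grow quickly comes from these works. They control one exactly specified trajectory. An entropy bound requires a set of trajectories of almost maximal volume, so our construction and analysis are different.

The use of KL divergence as an energy follows Bailey & Piliouras (2018; 2019b) and Cheung (2018). Lazarsfeld et al. (2026) study its dissipation under optimistic MWU. Reversed MWU is the implicit, or clairvoyant, update of Piliouras et al. (2022). The piecewise linear description of cyclic games in Section 4.2 is classical (Hofbauer & Sigmund, 1998, Chapter 17).

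## 2 MODEL

Payoffs lie in $[-1,1]$ and the step-size is $\epsilon\in(0,1)$. A cumulative payoff vector $\mathbf p$ determines the mixed strategy $x_i(\mathbf p)=e^{p_i}/\sum_ke^{p_k}$, and likewise $\mathbf q$ determines $\mathbf y(\mathbf q)$. We write $\sigma(z)=1/(1+e^{-z})$.

**Two-Player Zero-Sum Games.** One round of MWU is the map
$$f(\mathbf p,\mathbf q)=\big(\mathbf p+\epsilon\mathbf A\mathbf y(\mathbf q),\ \mathbf q-\epsilon\mathbf A^{\mathsf T}\mathbf x(\mathbf p)\big).$$

**One-Population Games.** One round is $f(\mathbf p)=\mathbf p+\epsilon\mathbf A\mathbf x(\mathbf p)$.

**Reduced Coordinates.** In both models $f-\mathrm{id}$ is $\epsilon$-Lipschitz in the maximum norm, so $f$ is a diffeomorphism. Fix a reference action $\circ$ for each player. The *reduced coordinates* $p_i-p_\circ$ and $q_i-q_\circ$ evolve by a diffeomorphism $\bar f$. The coordinates $p_\circ,q_\circ$ are translated by a function of the reduced ones. Hence $f$ and $\bar f$ have the same Jacobian determinant.

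## 3 DIFFERENTIAL ENTROPY

The DE of a random vector $Z$ with density $g$ is $h(Z)=-\int g\log g$. All initial distributions are assumed to have finite DE, and $h_T$ denotes the DE after $T$ rounds. As in CPT, a change of variables gives
$$h(f(Z))-h(Z)=\mathbb E\log|\det\mathbf J_f(Z)|.\tag{1}$$

**The Relationship Between DE and Volume.** At a given horizon, maximizing DE is a question about volume.

**Lemma 3.1** *Consider a two-player game.*

*(a) If the initial support lies in a unit cube whose image in reduced coordinates is $Q$, then $h_T\le\log\operatorname{vol}\bar f^T(Q)$.*

*(b) If $\Omega$ is compact with positive volume and $\bar f^{-T}(\Omega)$ lies in a cube of side $1/2$, then some initial distribution in a unit cube has $h_T=\log\operatorname{vol}\Omega-\log4$.*

**Proof:** For (a), the fibers of the support over the reduced coordinates always have area at most 1, and DE is at most the log-volume of the support. For (b), take $Z$ uniform on $\Omega$. Start from the reduced coordinates $\bar f^{-T}(Z)$, with $(p_\circ,q_\circ)$ independent and uniform on $[0,1/2]^2$. The initial DE is finite by (1). □

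## 4 APPLICATIONS

### 4.1 MWU IN TWO-PLAYER ZERO-SUM GAMES

Let $\Sigma_{\mathbf x}=\operatorname{diag}(\mathbf x)-\mathbf x\mathbf x^{\mathsf T}$ denote the Jacobian of $\mathbf x(\mathbf p)$.

**Theorem 4.1** *For every $n\times m$ zero-sum game with $n,m\ge2$ and every initial distribution in a unit cube, $h_T\le(n+m-3)\log T+O(1)$. The constant depends only on $n$ and $m$.*

**Proof:** We have
$$\det\mathbf J_f=\det(\mathbf I+\epsilon^2\mathbf A\Sigma_{\mathbf y}\mathbf A^{\mathsf T}\Sigma_{\mathbf x})=1+O(\|\Sigma_{\mathbf x}\|\,\|\Sigma_{\mathbf y}\|).$$
Also $\|\Sigma_{\mathbf x}\|\le\sum_{i\ne k}x_ix_k\le\sum_{i\neq k}e^{-|p_i-p_k|}$. The integral of this bound over a reduced cube of side $O(T)$ is $O(T^{n-2})$. Similarly, $\|\Sigma_{\mathbf y}\|$ has integral $O(T^{m-2})$. For $t\le T$ the set $\bar f^t(Q)$ lies in a product of two such cubes, so each round adds $O(T^{n+m-4})$ to its volume. Apply Lemma 3.1(a). □

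**Theorem 4.2** *Fix $n\ge144$ and $\epsilon\in(0,1)$. For every sufficiently large $T$ there are an $n\times n$ zero-sum game and an initial distribution in a unit cube such that*
$$h_T\ge(2n-10\sqrt n)\log T-O(1).$$
*The cube contains a fully mixed Nash equilibrium and lies in $[-b,b]^{2n}$ with $b=O(\log T)$. The constants depend only on $n$ and $\epsilon$.*

**The Game.** Let $c=\lceil\sqrt n\rceil\ge12$ and $N=n-3c-3$. Divide each player's actions into $2c+3$ blocks:

- blocks $1,\dots,c$, the *oscillators*, with two actions each;
- block $c+1$, the *reservoir*, with actions labeled $0,\dots,N$;
- singleton blocks $1',\dots,(c+1)'$ and $\circ$.

Let $X_b$ and $Y_b$ be $2c+3$ times the probabilities that the two players give to block $b$. Within block $j\le c$, write their conditional probabilities of the second action as $\sigma(u_j)$ and $\sigma(v_j)$. Within the reservoir, write their conditional probabilities as $\bar x_k$ and $\bar y_k$. For $j\le c$ and $1\le k\le N$, put
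$$a_j=\sigma(u_j)-\tfrac12,\quad g_j=\gamma_j-\sigma(v_j),\quad \hat a_k=\bar x_k-2^{-k},\quad \hat g_k=\beta_k-\bar y_k,\quad g_{c+1}=\sum_{k=1}^N\hat g_k.$$
Define $U(\mathbf x,\mathbf y)$ by
$$\begin{aligned}(2c+3)\,U={}&\lambda\sum_{b=1}^{c+1}\big[(X_b-1)(Y_{b'}-1)+(X_{b'}-1)(Y_b-1)\big]\\&+\sum_{j=1}^cX_ja_j\big(\mu_jY_jg_j+\kappa_{j+1}Y_{j+1}g_{j+1}\big)+X_{c+1}Y_{c+1}\sum_{k=1}^N\nu_k\hat a_k\hat g_k ,\end{aligned}$$
where
$$\mu_1=\dots=\mu_{c-1}=\eta,\quad\mu_c=\Lambda K,\quad\gamma_j=\bar\gamma_jK,\quad\kappa_2=\dots=\kappa_c=K,\quad\kappa_{c+1}=100\mu_c\gamma_c.$$
The positive parameters are chosen in the following order, each sufficiently small in terms of $n$, $\epsilon$ and its predecessors:
$$\lambda,\ \eta,\ 1/\Lambda,\ \bar\gamma_1,\dots,\bar\gamma_c,\ \beta_1,\dots,\beta_N,\ \delta,\ \nu_1,\dots,\nu_{N+1},\ K.$$
The parameters $\delta$ and $\nu_{N+1}$ appear only in the analysis. Only $K$ will depend on $T$, and constants in $O(\cdot)$ never depend on $K$.

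The $n-1$ quantities $X_b-1$ (for $b\ne\circ$), $X_ja_j$ and $X_{c+1}\hat a_k$ are affine coordinates on Player 1's simplex. Their counterparts are affine coordinates for Player 2. Hence $U=-\epsilon\,\mathbf x^{\mathsf T}\mathbf A\mathbf y$ for a matrix $\mathbf A$, whose entries lie in $[-1,1]$ because the parameters are small. All these coordinates vanish at a fully mixed equilibrium $(\mathbf x^*,\mathbf y^*)$, whose smallest probability is $\Theta(K)$.

**Intuition.** In reversed time, oscillator $j$ behaves like a bouncing ball with height $-v_j$, downward momentum $u_j$ and weak gravity $\mu_j\gamma_j$. It touches the floor $v_j\ge0$ only rarely. Each touch throws ball $j-1$ upward. For $j<c$, this hands over a fraction of order $K$ of the energy of ball $j$. At the bottom of the chain, bounces are frequent enough for discretization to remove energy at rate $\Theta(K^2)$. The reservoir acts as $N$ further balls, which throw ball $c$ and come to rest one after another. The singleton blocks keep the block probabilities nearly constant.

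Let $\Omega$ be the set of reduced states satisfying
$$\Big|\log\frac{X_b}{X_\circ}\Big|,\Big|\log\frac{Y_b}{Y_\circ}\Big|\le\eta,\qquad|u_j|,|v_j|\le1,\qquad\Big|\log\frac{\bar x_k}{\bar x_0}\Big|,\Big|\log\frac{\bar y_k}{\bar y_0}\Big|\le L:=K^{2-c}$$
for all $b,j,k$. Appendices A–C prove the following.

**Proposition 4.3** *There is a constant $B$, independent of $K$, such that for all $T\ge BK^{-c}$ the set $\bar f^{-T}(\Omega)$ lies within distance $O(K)$ of the equilibrium in reduced coordinates.*

**Proof of Theorem 4.2:** The coordinates that define $\Omega$ arise from the reduced ones by taking differences within each block, together with the log-sum-exp of the block. This change of variables preserves volume, so $\operatorname{vol}\Omega=\Theta(L^{2N})$. Take $K=(B/T)^{1/c}$. Proposition 4.3 and Lemma 3.1(b) give
$$h_T=2N(1-2/c)\log T-O(1).$$
Finally, $2N(1-2/c)\ge2n-6c-4n/c+6\ge2n-10\sqrt n$, and the reduced coordinates of the equilibrium are $O(\log(1/K))=O(\log T)$. □

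### 4.2 MWU IN ONE-POPULATION GAMES

Put $s_{ik}=A_{ii}+A_{kk}-A_{ik}-A_{ki}$. We say that $\mathbf A$ *favors intra-species play* if every $s_{ik}$ is non-negative and at least one is positive. This is the condition of CPT's Theorem 4.8. We first refine their expansion of the Jacobian.

**Lemma 4.4** *For such a game there is a constant $C$, depending on $\mathbf A$, such that $\det\mathbf J_f\ge1+(1-C\epsilon)\,\epsilon\sum_{i<k}s_{ik}x_ix_k$ everywhere.*

**Proof:** Row and column operations, followed by expansion in principal minors, give
$$\det(\mathbf I+\epsilon\mathbf A\Sigma_{\mathbf x})=\det\begin{pmatrix}\mathbf I+\epsilon\mathbf A\operatorname{diag}(\mathbf x)&\mathbf 1\\-\mathbf x^{\mathsf T}&0\end{pmatrix}=\sum_{S\ne\emptyset}\epsilon^{|S|-1}\det(\mathbf A^S)\prod_{i\in S}x_i.$$
Here $\mathbf A^S$ represents the bilinear form $\mathbf A$ in the basis $\mathbf e_i-\mathbf e_{\min S}$, $i\in S\setminus\{\min S\}$. Singletons contribute 1 in total, and a pair contributes $\epsilon s_{ik}x_ix_k$. If $s$ vanishes on $S$, then $\mathbf A^S$ is skew-symmetric and its determinant is non-negative. Every other term is at most $C\epsilon^2s_{ik}x_ix_k$ in absolute value, for some pair with $s_{ik}>0$. □

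**Theorem 4.5** *Let $n\ge3$.*

*(a) Fix a game that favors intra-species play, a step-size that is sufficiently small for this game, and an initial distribution with bounded support. Then $h_T\le(n-2)\log T+\log\log T+O(1)$.*

*(b) Let $A_{i,i-1}=1/2$ and $A_{i,i+1}=-1$, with indices modulo $n$ and all other entries zero. This game favors intra-species play. For every small $\epsilon$ there is a non-empty bounded open set such that every initial distribution in it satisfies $h_T\ge(1-C\epsilon)(n-2)\log T-O(1)$, where $C$ depends only on $n$.*

**Proof:** (a) Let $Z_t$ be the reduced state. By (1), $h_t-h(Z_t)$ is a constant, which is finite because the support is bounded. Let $Q$ be a compact set containing the support of $Z_0$. By Lemma 4.4, $\log\det\mathbf J_f$ is non-negative everywhere and at least some $\zeta>0$ on $Q$. In particular, $h(Z_t)$ is non-decreasing.

Let $r_t$ count the visits to $Q$ at times $0,\dots,t$. By (1),
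$$\zeta\,\mathbb E r_t\le h(Z_{t+1})-h(Z_0)=O(\log t).$$
Take $\tau$ uniform on $\{T,\dots,2T-1\}$ and independent of $Z_0$. The pair $(Z_\tau,r_\tau)$ determines $\tau$, since we can run the dynamics backward until the $r_\tau$-th visit to $Q$. Writing $\mathsf H$ for Shannon entropy, we get
$$\mathsf H(\tau\mid Z_\tau)\le\mathsf H(r_\tau)\le1+\log\mathbb Er_\tau\le\log\log T+O(1).$$
The support of $Z_\tau$ has volume $O(T^{n-1})$, so
$$h(Z_T)\le h(Z_\tau\mid\tau)=h(Z_\tau)-\log T+\mathsf H(\tau\mid Z_\tau)\le(n-2)\log T+\log\log T+O(1).$$

(b) With $\alpha=\epsilon/2$, each round adds $\alpha(x_{i-1}-2x_{i+1})$ to $p_i$. Call a time a *handover to $i$* if $|p_i-p_{i-1}|\le1$ and the gaps $G_r=p_i-p_{i+r}$, for $1\le r\le n-2$, lie in $[G,3G]$, where $G=\min_r G_r$ is large. Constants in $O(\cdot)$ may depend on $n$ and $\epsilon$, but not on $G$.

Differences of coordinates change by at most $2\epsilon$ per round. So within $G/(4\epsilon)$ rounds of a handover, the actions other than $i-1$ and $i$ have probability $O(e^{-G/2})$. During these rounds, $w=p_i-p_{i-1}$ increases by $\alpha(1+\sigma(w))+O(e^{-G/2})$ per round. The sum of $\alpha x_{i-1}x_i$ is therefore, up to an error that vanishes as $G\to\infty$, a Riemann sum of mesh at most $2\epsilon$ for
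$$\int_{-\infty}^\infty\frac{\sigma'(w)}{1+\sigma(w)}\,dw=\log2 .$$
By Lemma 4.4, these rounds contribute at least $(1-C\epsilon)\log2$ to $\sum\log\det\mathbf J_f$.

After these rounds, every other action trails $i$ by at least $G/10$. While this holds, $p_{i+1}$ rises at rate $\alpha$, $p_{i-1}$ falls at rate $2\alpha$, and the rest stay fixed, up to errors $O(e^{-G/10})$ per round. When $i+1$ comes within $G/10$ of $i$, all remaining actions trail by at least $G-O(1)$. The calculation for $w$ then applies to $p_{i+1}-p_i$, which reaches zero within $G/(4\epsilon)$ rounds.

Thus $\sum(1-x_i)=O(1)$ over this whole stage. The stage lasts $G_1/\alpha+O(1)$ rounds, and the new gaps are $(G_2,\dots,G_{n-2},2G_1)+O(1)$.

Start with $|p_1|<1$, $|p_1-p_n|<1$, and all gaps in $(G_0,G_0+1)$ for a large $G_0$. After $k(n-2)$ stages the gaps are $2^k(G_0+O(1))$. They stay within a factor 3 of each other, so every stage ends in a handover. There are $(n-2)\log_2T-O(1)$ handovers by time $T$, and the rounds counted for distinct handovers are disjoint. All other rounds contribute non-negatively to (1). □

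## A THE REVERSED DYNAMICS

Fix a point of $\Omega$. From now on, time $t$ counts applications of $\bar f^{-1}$. We write $\Delta z=z(t)-z(t-1)$, and unmarked quantities are evaluated at time $t$. Intervals $I=(s,t]$ consist of integers. The letter $C$ denotes constants that depend only on $n,\epsilon,\lambda$ and may change from line to line.

The reversed update is $\Delta\mathbf p=\nabla_{\mathbf x}U$, $\Delta\mathbf q=-\nabla_{\mathbf y}U$. With $\kappa_1=0$, this gives
$$\Delta u_j=\mu_jY_jg_j+\kappa_{j+1}Y_{j+1}g_{j+1},\qquad\Delta v_j=\mu_jX_ja_j+\kappa_jX_{j-1}a_{j-1},\tag{2}$$
$$\Delta\log\frac{\bar x_k}{\bar x_0}=\nu_kY_{c+1}\hat g_k,\qquad\Delta\log\frac{\bar y_k}{\bar y_0}=\nu_kX_{c+1}\hat a_k+\kappa_{c+1}X_ca_c.\tag{3}$$

We use Pinsker's inequality, the chain rule for KL divergence, and two elementary facts. If $\mathbf z$ is the mixed strategy of a vector $\mathbf P$ and $\mathbf z^*$ is fixed, then
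$$\Delta\mathrm{KL}(\mathbf z^*\|\mathbf z)=\langle\mathbf z-\mathbf z^*,\Delta\mathbf P\rangle-\mathrm{KL}(\mathbf z(t)\|\mathbf z(t-1)).\tag{4}$$
We call the last divergence the *dissipation* of $\mathbf z$. If $\|\Delta\mathbf P\|_\infty\le2$, the likelihood ratios are bounded, so up to absolute constant factors
$$\mathrm{KL}(\mathbf z(t)\|\mathbf z(t-1))\asymp\langle\Delta\mathbf z,\Delta\mathbf P\rangle\asymp\sum_i(\Delta z_i)^2/z_i.\tag{5}$$

Let $H=\mathrm{KL}(\mathbf x^*\|\mathbf x)+\mathrm{KL}(\mathbf y^*\|\mathbf y)$, and let $\mathcal D(I)$ be the total dissipation of $\mathbf x$ and $\mathbf y$ over $I$. The two players' inner products in (4) cancel. Hence $H$ is non-increasing, and
$$H(t)+\mathcal D((0,t])=H(0)=O(L).\tag{6}$$

**Lemma A.1** *At all times $|X_b-1|,|Y_b-1|\le C\eta$. For $b\in\{1,\dots,c+1\}$ and every interval $I$, also $|\sum_I(X_b-1)|,|\sum_I(Y_b-1)|\le C\eta$.*

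**Proof:** Let $V_b=\log(X_b/X_\circ)$ and $V'_b=\log(Y_b/Y_\circ)$. Let $\Pi$ be the permutation matrix that swaps $b$ and $b'$. Log-sum-exp is 1-Lipschitz in the maximum norm, so
$$\Delta V=\lambda\Pi(Y-\mathbf 1),\qquad\Delta V'=-\lambda\Pi(X-\mathbf 1)$$
up to errors of size $C\eta$. There is no error in the singleton coordinates.

Without errors, this update inverts a diffeomorphism that fixes the origin and has derivative $\mathbf I+\mathbf M$ there, where
$$\mathbf M=\lambda\begin{pmatrix}0&-\Pi\Sigma\\ \Pi\Sigma&0\end{pmatrix}$$
and $\Sigma=\partial X/\partial V$ is positive definite. The matrix $\mathbf M$ is invertible and skew-adjoint for the inner product $\operatorname{diag}(\Sigma,\Sigma)$. So $\|(\mathbf I+\mathbf M)z\|^2=\|z\|^2+\|\mathbf Mz\|^2$, and the update is a strict contraction near the origin.

With the errors, $(V,V')$ therefore stays within $C\eta$ of the origin. This gives the first claim. Summing the equations for $V_{b'}$ and $V'_{b'}$ gives the second. □

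In particular $X_b,Y_b\in[1/2,2]$. By the chain rule, the dissipation over $I$ of the conditional strategy in any block is at most $C\mathcal D(I)$.

Write $\mathrm{kl}$ for the divergence between Bernoulli distributions, and define the energy
$$e_\gamma(u,v)=\mathrm{kl}(\tfrac12\|\sigma(u))+\mathrm{kl}(\gamma\|\sigma(v)).$$
It differs from $|u|/2+\max(v,0)-\gamma v$ by at most 2. For the first $j$ oscillators, define
$$S_j=\sum_{i\le j}e_{\gamma_i}(u_i,v_i),\qquad D_j(I)=\sum_Id_j,\qquad\mathrm{In}_j(I)=\sum_I\big(\kappa_{j+1}|g_{j+1}|+K^3\big).$$
Here $d_j$ is the total dissipation of their $2j$ conditional strategies in one step. The quantity $\mathrm{In}_j$ bounds the energy they can exchange with the rest of the system.

Our parameters satisfy $\kappa_{j+1}g_{j+1}\le\mu_j\gamma_j$. So (2) gives $\Delta u_j\le4\mu_j\gamma_j-\mu_j\sigma(v_j)/2$. Summing over $I=(s,t]$,
$$\sum_I\sigma(v_j)\le8\gamma_j|I|+\frac C{\mu_j}\big(S_j(s)+S_j(t)+1\big).\tag{7}$$
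Consequently, for $2\le j\le c$,
$$\mathrm{In}_{j-1}(I)\le CK\gamma_j|I|+\frac{CK}{\mu_j}\big(S_j(s)+S_j(t)+1\big).\tag{8}$$

**Lemma A.2** *For $j\le c$ and $I=(s,t]$,*
$$S_j(t)+D_j(I)\le3S_j(s)+3\,\mathrm{In}_j(I)+1,\qquad S_j(s)\le3S_j(t)+3D_j(I)+3\,\mathrm{In}_j(I)+1.$$

**Proof:** By (2) and (4),
$$\Delta S_j+d_j=\sum_{i\le j}(Y_i-X_i)\,\mu_ia_ig_i+\sum_{i=2}^j(Y_i-X_{i-1})\,Ka_{i-1}g_i+\kappa_{j+1}Y_{j+1}a_jg_{j+1}.$$
The last term sums to at most $\mathrm{In}_j(I)$ in absolute value. Every other term is a difference of weights times a product $\pi$ with $|\pi|\le1$. By Lemma A.1 and summation by parts, its sum is at most $C\eta(1+\sum_I|\Delta\pi|)$ in absolute value.

To bound $\Delta\pi$, use $\Delta(ag)=g\Delta a+a\Delta g-\Delta a\Delta g$. By (5), each of $(\Delta a_i)^2$, $(\Delta g_i)^2/\sigma(v_i)$, $|\Delta a_i\Delta u_i|$ and $|\Delta g_i\Delta v_i|$ is at most $Cd_j$. Since $g_i^2\le\gamma_i+\sigma(v_i)$, both $K|g_i\Delta a_{i-1}|$ and $K|\Delta g_i|$ are at most $C(d_j+K^2(\gamma_i+\sigma(v_i)))$. For the products $\mu_ia_ig_i$, equation (2) also gives
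$$\mu_i|g_i|\le2|\Delta u_i|+4\kappa_{i+1}|g_{i+1}|,\qquad\mu_i|a_i|\le2|\Delta v_i|+2K.$$
Thus in all cases
$$|\Delta\pi|\le C\Big(d_j+\kappa_{j+1}|g_{j+1}|+K^2\sum_{i\le j}(\gamma_i+\sigma(v_i))\Big).$$
Applying (7) with $\gamma_i\le K\le\mu_i$, we obtain
$$|S_j(t)-S_j(s)+D_j(I)|\le\mathrm{In}_j(I)+C\eta\big(D_j(I)+\mathrm{In}_j(I)+S_j(s)+S_j(t)+1\big).$$
Both claims follow once $C\eta\le1/2$. □

## B THE CHAIN OF OSCILLATORS

We first describe a single bounce. Let $\Gamma=2^{n+4}$.

**Lemma B.1** *There is a constant $C_*\ge16$, depending only on $n$, with the following property. Let $0<\mu\le1/2$, $0<\gamma\le1/4$ and $E\ge C_*$. Let $W=(s,s+\ell]$ with $\ell=\lceil C_*E/(\mu\gamma)\rceil$. Suppose that on $W$*
$$\Delta u=\mu Y(\gamma-\sigma(v))+\phi,\qquad\Delta v=\mu X(\sigma(u)-\tfrac12)+\psi,$$
*where $X,Y\in[1/\Gamma,2]$ may vary with time, $|\psi|\le\mu/C_*$ and $\sum_W|\phi|\le E/C_*$. Suppose also that $e_\gamma(u,v)\in[E/\Gamma,\Gamma E]$ on $[s,s+\ell]$.*

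*Then $W$ contains consecutive intervals $F,J,F'$ such that*
$$|F|,|F'|\ge\ell/C,\qquad\sum_{F\cup F'}\sigma(v)\le C/\mu,\qquad|J|\ge\gamma\ell/C,\qquad v\ge0\text{ on }J.$$
*Moreover, the strategy $\sigma(v)$ dissipates at least $\mu^2/C$ in the first step of $J$.*

**Proof:** We have $|\Delta v|\le2\mu\le1$ and $|u|\le3\Gamma E$. In the zone $-E/(2\Gamma\gamma)\le v\le1$, the energy bound forces $|u|\ge E/(2\Gamma)$. So $u$ keeps its sign during each visit to the zone, and $v$ moves in the direction of that sign by at least $\mu/(4\Gamma)$ per step. The sum of $\sigma(v)$ over the times of one visit with $v<0$ is therefore at most $5\Gamma/\mu$.

Consider a run of times with $v<0$. A visit that begins after the first time of the run enters from below, and so lasts until the run ends. Hence the run meets at most two visits. Below the zone, $\sigma(v)\le e^{-1/\gamma}\le\gamma/2$. Over a run of length $r$, it follows that $u$ gains at least $\mu\gamma r/(2\Gamma)-20\Gamma-E$. So $r\le20\Gamma^2E/(\mu\gamma)$ when $C_*$ is large.

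On a run with $v\ge0$, we have $\Delta u\le-\mu/(4\Gamma)+|\phi|$. Its length obeys the same bound.

For large $C_*$, then, $W$ contains a maximal run $J$ with $v\ge0$, together with the $\lfloor E/(4\Gamma\mu\gamma)\rfloor$ times on each side of it. Call these two intervals $F$ and $F'$. Since $|\Delta v|\le2\mu$, each lies within a single visit and has $v<0$. The direction of motion shows that $u\ge E/(2\Gamma)$ just before $J$, and $u\le-E/(2\Gamma)$ at its end. So $|J|\ge E/(4\Gamma\mu)$. In the first step of $J$, $v$ moves by at least $\mu/(4\Gamma)$ within $[-1,1]$, which gives the last claim. □

We will choose thresholds $\theta_j\ge1$ that are independent of $K$ and exceed $S_j$ on $\Omega$. A time is *$j$-hot* if $S_j>\theta_j$, and *$j$-cold* otherwise. Let $\mathrm{hot}_j(I)$ count the $j$-hot times in $I$. The next lemma says that a bounce forces the oscillators below it to dissipate energy, unless they are often hot.

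**Lemma B.2** *Let $j\le c$ and $\kappa=\kappa_{j+1}$. Suppose that $(u,v)$ satisfies the hypotheses of Lemma B.1 on $W$, with $\kappa\le\mu$ and $K^3\le\kappa\gamma$. Suppose that $g_{j+1}=Z(\gamma-\sigma(v))+z$ on $W$, with $Z\in[1/2,1]$. Then*
$$\kappa\gamma|W|\le C\Big(D_j(W)+\kappa\gamma\,\mathrm{hot}_j(W)+\kappa\sum_W|z|+\theta_j\Big).$$

**Proof:** If $F$ or $F'$ is entirely $j$-hot, the claim is immediate. Otherwise write $J=(t_1,t_2]$. Let $s_1$ be the last cold time in $F$, and $s_2$ the first cold time in $F'$.

Since $\mu_j\gamma_j\le\kappa/100$, equation (2) gives $\Delta u_j\le-\kappa/25+2\kappa|z|$ on $J$. Hence
$$\kappa\gamma|W|\le C\kappa|J|\le C\Big(S_j(t_1)+S_j(t_2)+1+\kappa\sum_W|z|\Big).$$
By Lemma A.2,
$$S_j(t_1)+S_j(t_2)\le C\big(\theta_j+D_j(W)+\mathrm{In}_j((s_1,t_1])+\mathrm{In}_j((t_2,s_2])\big).$$
The two intervals lie in $F\cup F'$, and all their times except $s_2$ are hot. Their inputs therefore total at most $2\kappa\gamma(\mathrm{hot}_j(W)+1)+C\kappa/\mu+\kappa\sum_W|z|$. □

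**Lemma B.3** *For each $j\le c$ there are $\theta_j$ and $C_j$, depending only on $n$, $\epsilon$ and the parameters up to $\bar\gamma_j$, such that every $I=(s,t]$ satisfies*
$$K^2\,\mathrm{hot}_j(I)\le C_j\big(S_j(s)+\mathrm{In}_j(I)+1\big).\tag{9}$$

**Proof:** Let $T^*$ be the first time with $S_1>1/K$, or infinity if there is none. We prove (9) for intervals ending by $T^*$, by induction on $j$. We then show that $T^*=\infty$.

*Step 1: a local statement suffices.* We will find $B_j\ge1$ such that, whenever $E=S_j(s)>\theta_j$ and $I=(s,s+\lceil B_jE/K^2\rceil]$ ends by $T^*$,
$$D_j(I)+\mathrm{In}_j(I)\ge E/(100C_*).\tag{10}$$
To deduce (9), cover the hot times of a given interval $I$ greedily by such intervals and their left endpoints. Each new one starts at the first uncovered hot time. All but the last lie inside $I$, so
$$K^2\,\mathrm{hot}_j(I)\le CB_j\big(D_j(I)+\mathrm{In}_j(I)+\max_IS_j\big).$$
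Lemma A.2 then gives (9).

Suppose now that (10) fails. By Lemma A.2, $S_j\in[E/4,4E]$ on $I$. Put $\ell=\lceil C_*E/(\mu_j\gamma_j)\rceil$. On a subinterval of length $\ell$, oscillator $j$ satisfies the hypotheses of Lemma B.1 provided that $S_{j-1}\le E/8$ there and at its left endpoint. Indeed, $\sum|\phi|\le2\,\mathrm{In}_j(I)$ and $|\psi|\le K\le\mu_j/\Lambda$.

*Step 2: the case $j=1$.* Here $S_0=0$ and $E\le1/K$. So $I$ contains at least $B_1\eta\bar\gamma_1E/C$ disjoint subintervals of length $\ell$. Each dissipates at least $\eta^2/C$. For large $B_1$ this gives (10), a contradiction.

*Step 3: the case $j>1$.* The induction hypothesis and (8) give
$$\mathrm{hot}_{j-1}(I)\le CC_{j-1}(1/B_j+\bar\gamma_j)\,|I|.$$
We make this fraction as small as needed by choosing $\bar\gamma_j$ small and then $B_j$ large. We also ensure that $\ell\le|I|/4$.

Greedily choose disjoint intervals $W=(s',s'+\ell]\subseteq I$ whose left endpoints $s'$ are $(j-1)$-cold. They cover at least half of $I$. On each of them, Lemma A.2 and (8) give
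$$S_{j-1}\le C\theta_{j-1}+CKE/\mu_j\le C\theta_{j-1}+CE/\Lambda\le E/8,$$
for large $\Lambda$ and $\theta_j$. So Lemma B.2 applies at index $j-1$, with $z=0$. Let $w$ be the number of these intervals. Summing over them and absorbing the hot term,
$$K\gamma_j|I|\le C\big(D_j(I)+\theta_{j-1}w\big).$$

If $j<c$, each $W$ dissipates at least $\eta^2/C$, so $w\le CD_j(I)/\eta^2$. If $j=c$, then $w\le\Lambda K\gamma_c|I|/\theta_c$, and the last term is absorbed for large $\theta_c$. In both cases
$$\bar\gamma_jB_jE\le K\gamma_j|I|\le C(1+\theta_{j-1}/\eta^2)\,D_j(I).$$
For large $B_j$ this gives (10), a contradiction.

*Step 4: $T^*=\infty$.* Suppose not, and let $M_j=\max_{t\le T^*}S_j(t)$. Let $j\le c-2$ and let $t\le T^*$ be $j$-hot. Put $I=(s,t]$, where $s$ is the last earlier cold time. By (9) and (8),
$$K^2|I|\le C_j(\theta_j+\mathrm{In}_j(I)+1),\qquad\mathrm{In}_j(I)\le C\bar\gamma_{j+1}K^2|I|+O(1+KM_{j+1}).$$
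Since $\bar\gamma_{j+1}$ is small in terms of $C_j$, we get $\mathrm{In}_j(I)=O(1+KM_{j+1})$. Lemma A.2 then gives $M_j=O(1+KM_{j+1})$.

By (6), $M_{c-1}=O(L)$. Hence $M_1=O(1+K^{c-2}L)=O(1)$. For small $K$ this contradicts $M_1>1/K$. □

## C DRAINING THE RESERVOIR

For $0\le k\le N$, merge the reservoir actions $0,k+1,\dots,N$ into one. Let $R_k$ be the sum, over both players, of $\mathrm{KL}(\text{equilibrium}\,\|\,\text{current})$ for the merged conditional strategies. Thus $R_0=0$. Let $d$ be the dissipation of these two merged strategies in one step. Merging cannot increase divergence, so $\sum_Id\le C\mathcal D(I)$.

For $1\le i\le k$, let $P_i,Q_i$ be the two players' log-ratios of action $i$ to the merged action. By (3),
$$\Delta P_i=\nu_iY_{c+1}\hat g_i+\phi_i,\qquad\Delta Q_i=\nu_iX_{c+1}\hat a_i+\psi_i,\qquad|\phi_i|,|\psi_i|\le C\nu_{k+1}.\tag{11}$$

**Lemma C.1** *Let $1\le k\le N$.*

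*(a) There is a sequence $\tilde R\in[R_k/2,2R_k]$ with $|\Delta\tilde R+d|\le d/2+C\nu_{k+1}$.*

*(b) If $R_k(t-1)\le C_*$ and $R_k(t)\ge\delta$, then $d\ge\zeta_k$. Here $\zeta_k>0$ does not depend on $\nu_{k+1}$ or later parameters.*

*(c) Once $R_k\le\delta$, we have $R_k\le4\delta$ forever.*

**Proof:** (a) Put $\pi=\sum_{i\le k}\nu_i\hat a_i\hat g_i$. Pinsker's inequality gives $|\pi|\le R_k$. By (4) and (11), $\Delta R_k+d$ is within $C\nu_{k+1}$ of $(Y_{c+1}-X_{c+1})\pi$.

Expand $\Delta\pi$ as in Lemma A.2, and use (11) to substitute for $\nu_i\hat g_i$ and $\nu_i\hat a_i$. Then (5) gives $|\Delta\pi|\le C(d+\nu_{k+1})$.

Let $\Xi(t)=\sum_{(0,t]}(Y_{c+1}-X_{c+1})$ and $\tilde R=R_k-\Xi\pi$. Then $\Delta\tilde R+d$ is within $C\nu_{k+1}$ of $-\Xi(t-1)\Delta\pi$. The claim follows because $|\Xi|\le C\eta$.

(b) By (a), $R_k(t)\in[\delta,5C_*]$. This defines a compact set of fully mixed merged strategies that excludes the equilibrium. On it, $\max_{i\le k}\nu_i(|\hat a_i|+|\hat g_i|)$ is bounded below. For small $\nu_{k+1}$, (11) bounds $\|(\Delta P,\Delta Q)\|$ below. Now apply (5).

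(c) Suppose that $\tilde R(t-1)\le2\delta$. If $R_k(t)<\delta$, then $\tilde R(t)\le2\delta$. Otherwise (a) and (b) give $\Delta\tilde R\le-\zeta_k/2+C\nu_{k+1}\le0$. □

The equilibrium probabilities in the reservoir do not depend on $K$. So by (6), the log-ratios in (3) are $O(L)$. Summing the first equation in (3) over any interval gives
$$\sum_I|\hat g_i|\le\sum_I(\beta_i+\bar y_i)\le5\beta_i|I|+O(L).\tag{12}$$
Since $\kappa_{c+1}=100\Lambda\bar\gamma_cK^2$, Lemma B.3 now gives
$$\mathrm{hot}_c(I)\le\tau|I|+O(L/K^2),\qquad\tau=CC_c(\Lambda\bar\gamma_c\beta_1+K).\tag{13}$$
The choice of $\beta_1$ and $K$ makes $\tau$ as small as needed.

**Lemma C.2** *Let $t_0=0$, and let $t_k$ be the first time $t\ge t_{k-1}$ with $R_k(t)\le\delta$. Then $t_k-t_{k-1}=O(L/K^2)$ for $1\le k\le N$.*

**Proof:** From time $t_{k-1}$ on, we have $R_{k-1}\le4\delta$. So $|\hat a_i|,|\hat g_i|\le C\sqrt\delta$ for $i<k$. Put
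$$(u,v)=(P_k,Q_k),\quad\mu=\nu_k,\quad\kappa=\kappa_{c+1},\quad Z=1-\sum_{i<k}\beta_i,\quad\gamma=\beta_k/Z.$$
Up to errors $C\sqrt\delta$, we have $\hat a_k=2^{1-k}(\sigma(u)-\frac12)$ and $\hat g_k=Z(\gamma-\sigma(v))$. By (11), the pair $(u,v)$ therefore obeys the equations of Lemma B.1, with
$$|\phi|,|\psi|\le C(\nu_k\sqrt\delta+\nu_{k+1})\le\mu\gamma/(2C_*^2).$$
The chain rule gives
$$R_k=R_{k-1}+2^{1-k}\,\mathrm{kl}(\tfrac12\|\sigma(u))+Z\,\mathrm{kl}(\gamma\|\sigma(v)).\tag{14}$$

Take any $I=(t_{k-1},t]$ with $t<t_k$, and write $g_{c+1}=Z(\gamma-\sigma(v))+z$. By (12), with $\beta_{N+1}=0$,
$$\sum_I|z|\le C(\sqrt\delta+\beta_{k+1})|I|+O(L).\tag{15}$$

Cut $I$ into consecutive pieces as follows. At the current time $s$, let $E=R_k(s)$. The next piece is a single step if $E\le C_*$, and has length $\lceil C_*E/(\mu\gamma)\rceil$ otherwise. An incomplete last piece has length $O(L)$. We claim that each complete piece $W$ satisfies
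$$\kappa\gamma|W|\le C\kappa\gamma\,\mathrm{hot}_c(W)+C\kappa\sum_W|z|+O(\mathcal D(W)).\tag{16}$$

For a single step, this follows from Lemma C.1(b). For a longer piece with $\sum_Wd>E/10$, it holds because $|W|=O(E)$.

In the remaining case, Lemma C.1(a) and $C\nu_{k+1}|W|\le E/10$ give $R_k\in[E/8,6E]$ on $W$. By (14), $e_\gamma(u,v)\in[E/\Gamma,\Gamma E]$. So Lemmas B.1 and B.2 apply, with $j=c$. Lemma B.1 and the chain rule give $\mathcal D(W)\ge\nu_k^2/C$. Hence the terms $\theta_c$ and $D_c(W)$ in Lemma B.2 are both $O(\mathcal D(W))$. This proves (16).

Sum (16) over the pieces, and use (6), (13) and (15). Since $\gamma\ge\beta_k$, the order of the parameters gives $\kappa\gamma|I|\le\frac12\kappa\gamma|I|+O(L)$. As $\kappa\gamma=\Theta(K^2)$, the lemma follows. □

**Proof of Proposition 4.3:** By Lemmas C.2 and C.1(c), we have $R_N\le4\delta$ from some time $O(L/K^2)=O(K^{-c})$ on. By (13), a $c$-cold time occurs within a further $O(K^{-c})$ steps. At that time, Lemma A.1 and the chain rule give $H=O(1)$. This bound persists. All equilibrium probabilities are $\Omega(K)$, so all reduced coordinates are $O(1/K)$ from then on.

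In the affine coordinates of Section 4.1, the matrix of $(2c+3)U$ has two diagonal blocks. One is $\lambda\Pi$. The other is triangular with diagonal $\mu_1,\dots,\mu_c,\nu_1,\dots,\nu_N$, and none of its entries exceeds the diagonal entry in the same row. So the inverse of this matrix has norm $O(1/K)$. Summing the update over any $\ell=\lceil K^{-4}\rceil$ consecutive steps shows that the average strategies over these steps are within $O(1/(K^2\ell))=O(K^2)$ of equilibrium.

Since $H=O(1)$, one of the next $O(K^{-8})$ disjoint intervals of length $\ell$ has dissipation at most $K^8$. By Pinsker's inequality and Cauchy–Schwarz, the strategies vary by $O(\sqrt{\ell K^8})=O(K^2)$ on this interval. They are therefore within $O(K^2)$ of equilibrium. The bound $\mathrm{KL}(\mathbf x^*\|\mathbf x)\le\sum_i(x_i-x_i^*)^2/x_i$, applied to both players, gives $H=O(K^3)$. This last stage takes $O(K^{-12})=O(K^{-c})$ steps, and the bound on $H$ persists.

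Finally, $\mathrm{KL}(\mathbf x^*\|\mathbf x)=\sum_ix_i^*\,\varphi(x_i/x_i^*)$, where $\varphi(r)=r-1-\log r\ge0$. Hence $\varphi(x_i/x_i^*)=O(K^2)$, and so $|\log(x_i/x_i^*)|=O(K)$ for every $i$. The same holds for $\mathbf y$. □
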